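\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\Sf}{\Sigma_{\rm f}}
\newcommand{\Sr}{\Sigma_{\rm r}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\tl}{\widetilde{\mathfrak{l}}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

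\begin{document}

\title{\bf Single-Input Structural Controllability on Graphs for\\ Quantum Networks with Generic Local Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study structural controllability of drifted bilinear systems that describe networks of $n$ quantum subsystems. The dimension of the Lie group is exponential in $n$, while the zero patterns may have only $O(n)$ free parameters. For two classes of networks we give necessary and sufficient graph conditions, and we show that one input is enough whenever any number of inputs is. The first class consists of qubits with free frequencies, $XYZ$ couplings on an arbitrary graph, and drives along the $X$ axis. The couplings may be fixed in advance. In particular, every connected Heisenberg network is controllable by one drive on one qubit, for almost all frequencies. The second class consists of subsystems of any finite dimensions in which all static local fields are free. Here the many-body interaction and the nonzero control Hamiltonian are arbitrary. Finally, for arbitrary patterns of Pauli strings with independent coefficients, we prove that the semisimple part of the generic system Lie algebra is unitarily conjugate to a Lie algebra spanned by Pauli strings.
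\end{abstract}

\section{Introduction}

A large network is usually actuated at a few nodes, and its wiring is better known than its parameters. Lin's theorem \cite{lin} is suited to this situation. It decides from a graph whether a linear system is controllable for almost all parameter values. When every node has a free self-weight, a single input suffices as soon as each node can be reached from it. The drift carries the effect of the input to the rest of the network.

For bilinear systems over Lie groups, structural controllability was studied by Tsopelakos, Belabbas and Gharesifard \cite{tbg}, mainly without drift. Wang, Li, Li, Petersen and Shi \cite{wang20,wang21} gave the drift a graph of its own. In \cite{wang21} they describe the drift and the controls by two sets of base elements of the Lie algebra, which allows dependent parameters. On the special unitary group they obtain conditions in terms of connectivity and odd cycles, and they ask for necessary and sufficient conditions and for their complexity. Their theorems require the controlled graph to touch every node, and each node is one energy level. A network of $n$ qubits has $2^n$ levels, and a drive on one qubit acts on $2^{n-1}$ transitions with a common coefficient. An analogue of Lin's theorem for such a network should use the graph of the $n$ subsystems, and it should allow most of them to be unactuated.

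Much is known about quantum networks when the controls are plentiful. With full control of every subsystem, the universal interactions were classified in \cite{dodd,bdnb,bbn}; see also \cite{smith}. When each Pauli string has its own input, the system Lie algebra was determined in \cite{aguilar,kokcu,cuypers,ghz}. Spin networks under a global field are treated in \cite{ad} when the gyromagnetic ratios are distinct. For few local controls there are results on chains \cite{zeier}, a sufficient condition that needs full control of an infecting (zero forcing) set of nodes \cite{burgarth}, and a numerical test on a graph with $2^n$ nodes \cite{gago}. Generic weights are used in \cite{mao} for Ising couplings with a drive on every qubit. In general, sums of Pauli strings can have symmetries that are hidden from the graph \cite{gmgz}. The classical genericity argument uses distinct gaps between the eigenvalues of the drift \cite{altafini}. In a network these gaps can be degenerate for all parameter values, as happens in every $XY$ chain.

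In this paper we prove three theorems.
\begin{itemize}
\item For qubits with free frequencies, $XYZ$ couplings and $X$ drives, structural controllability is equivalent to two connectivity conditions and a parity condition on a two-colored graph with $n+1$ nodes, with one explicit exceptional family (Theorem~\ref{thm1}).
\item If all static local fields are free, then for arbitrary interactions and any nonzero control pattern, structural controllability is decided by a hypergraph (Theorem~\ref{thm2}). The condition is the one found in \cite{bdnb,bbn} for full control of every subsystem. Thus generic static fields and one input can replace all of those controls.
\item For arbitrary Pauli patterns with independent coefficients, the semisimple part of the generic system Lie algebra is unitarily conjugate to a Pauli Lie algebra (Theorem~\ref{thm3}). The authors of \cite{aguilar} ask whether their classification extends to linear combinations of Pauli strings. For generic coefficients it does, up to the center.
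\end{itemize}
In the first two theorems one input suffices, and the conditions can be checked in time linear in the size of the graph or hypergraph.

The main idea is to write the system in the eigenbasis of the drift. For real Hamiltonians that act irreducibly, the generic system Lie algebra in this basis turns out not to depend on the parameters. Moving the parameters through an avoided crossing changes the eigenbasis by an explicit gate, which must therefore preserve this Lie algebra. These gates carry the control along the edges of the network. We rely on the classical rigidity of semisimple subalgebras \cite{richardson}. Analytic continuation through eigenvalue crossings was used to prove controllability in \cite{boscain}, where the crossings are conical and lie in the space of control values. Theorem~\ref{thm3} adapts the standard passage to an initial subspace \cite[Ch.~15]{eisenbud}.

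Section~\ref{sec:pre} fixes the graph terminology and Section~\ref{sec:problem} states the problem. Section~\ref{sec:results} contains the results and examples, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Graph Theory Preliminaries}\label{sec:pre}

\subsection{Edge-colored Multigraph}
Our multigraphs are undirected and have no self-loops. Each edge is Red or Green, and two nodes are joined by at most one edge of each color. The \emph{union} of two multigraphs on the same nodes is formed by taking the union of the edge sets, color by color. A \emph{cycle} passes through at least three distinct nodes, and it is \emph{odd} if its length is odd. A multigraph has no odd cycle exactly when it is bipartite.

\subsection{Hypergraph}
A \emph{hypergraph} on a finite set $\V$ is a family of nonempty subsets of $\V$, called edges. It is \emph{connected} if, for every partition of $\V$ into two nonempty parts, some edge meets both parts. An edge is \emph{even} if it has an even number of nodes.

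\section{Problem Definition}\label{sec:problem}

\subsection{Bilinear Control Systems for Quantum Networks}
Let $\V=\{1,\dots,n\}$, where $n\ge2$ throughout. Node $i$ has the state space $\mathbb{C}^{d_i}$ with $d_i\ge2$, and the network has the tensor product of these spaces, of dimension $N=d_1\cdots d_n$. A \emph{Hamiltonian} is a traceless Hermitian $N\times N$ matrix. We consider the system
\begin{equation}\label{sys}
\dot U(t)=-\ii\Big(H_0+\sum_{k=1}^m u_k(t)H_k\Big)U(t),\qquad U(0)=I,
\end{equation}
with Hamiltonians $H_k$ and piecewise constant real inputs $u_k$. It is \emph{controllable} if every element of $\mathrm{SU}(N)$ is attainable. Write $\fsl(N)$ for the complex traceless matrices, and $\{\cdot\}_\LA$ for the generated complex Lie algebra. By \cite{js}, the system is controllable if and only if
\[
\{H_0,\dots,H_m\}_\LA=\fsl(N).
\]

For a nonempty set $e\subseteq\V$, let $\mathfrak{s}_e$ be the space $\bigotimes_{i\in e}\fsl(d_i)$, acting as the identity on the other nodes. Then $\fsl(N)=\bigoplus_e\mathfrak{s}_e$, and we write $M_e$ for the components of a matrix $M$. A \emph{local field} is a Hamiltonian in $\bigoplus_i\mathfrak{s}_{\{i\}}$.

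If all $d_i=2$, the nodes are \emph{qubits}, and $X_i,Y_i,Z_i$ denote the Pauli matrices of node $i$. A \emph{Pauli string} is a tensor product of factors $I,X,Y,Z$, other than the identity. The strings form a basis of $\fsl(2^n)$. A string \emph{occurs} in a matrix if its coefficient is nonzero. Conjugation by a string multiplies every string by a sign, and no two strings receive the same signs under all such conjugations. This gives the following fact.
\begin{itemize}
\item[(P)] A subspace of $\fsl(2^n)$ that is invariant under conjugation by all Pauli strings is spanned by Pauli strings.
\end{itemize}

\subsection{Zero Patterns and Structural Controllability}
We follow \cite{wang21}. Let $\alpha$ be a finite set of Hamiltonians, called base elements. The \emph{free pattern} $\Sf(\alpha)$ is the real span of $\alpha$. The \emph{rigid pattern} $\Sr(\alpha)$ consists of the combinations in which no coefficient is zero.

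\begin{definition}
A pair $(\alpha,\beta)$ of finite sets of Hamiltonians is structurally controllable if the system \eqref{sys} is controllable for some $m\ge1$, some $H_0\in\Sr(\alpha)$ and some $H_1,\dots,H_m\in\Sf(\beta)$.
\end{definition}

For fixed $m$, the dimension of $\{H_0,\dots,H_m\}_\LA$ is maximal outside a proper algebraic subset of $\Sf(\alpha)\times\Sf(\beta)^m$. Below, ``almost all'' means all outside such a subset. One controllable choice in this space therefore makes almost all choices controllable, including some with $H_0\in\Sr(\alpha)$.

\medskip
\noindent{\bf Example 1.} Fix an interaction $W$ and a control Hamiltonian $B$ on $n$ qubits. Let $\alpha=\{Z_1,\dots,Z_n,W\}$ and $\beta=\{B\}$. Rescaling $H_0$ does not change the Lie algebra. Hence $(\alpha,\beta)$ is structurally controllable exactly when the system with Hamiltonian
\begin{equation}\label{fixed}
\sum_{i=1}^n h_iZ_i+W+u(t)B
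\end{equation}
is controllable for almost all frequencies $(h_1,\dots,h_n)$. Neither $W$ nor $B$ is assumed to be generic. \hfill$\square$

\section{Main Results}\label{sec:results}

\subsection{Structural Controllability with Free Frequencies}

\begin{definition}\label{def:xyz}
$(i)$ A pair $(\alpha,\beta)$ on $n$ qubits is an $XYZ$ pattern if $Z_1,\dots,Z_n\in\Sf(\alpha)$, and all strings that occur in the base elements have the form $Z_i$, $X_iX_j$, $Y_iY_j$ or $Z_iZ_j$, except that strings $X_i$ may also occur in $\beta$.

$(ii)$ The drift graph $\mathscr{G}^\alpha_{\rm drift}$ has the nodes $\{0\}\cup\V$. It has a Red edge $\{i,j\}$ if $X_iX_j$ or $Y_iY_j$ occurs in an element of $\alpha$, and a Green edge $\{i,j\}$ if $Z_iZ_j$ does.

$(iii)$ The controlled graph $\mathscr{G}^\beta_{\rm contr}$ is defined from $\beta$ in the same way. In addition, it has a Red edge $\{0,i\}$ if $X_i$ occurs in an element of $\beta$. Such a qubit $i$ is called driven.
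\end{definition}

Node $0$ plays the role of the input node in Lin's theorem.

\begin{theorem}\label{thm1}
Let $(\alpha,\beta)$ be an $XYZ$ pattern, and let $\mathscr{G}=\mathscr{G}^\alpha_{\rm drift}\cup\mathscr{G}^\beta_{\rm contr}$. Then $(\alpha,\beta)$ is structurally controllable on $\mathrm{SU}(2^n)$ if and only if the following conditions hold:

$(i)$ Every qubit is joined to node $0$ by a path of Red edges;

$(ii)$ The multigraph obtained from $\mathscr{G}$ by deleting node $0$ is connected;

$(iii)$ Either $\mathscr{G}$ has a Green edge, or $\mathscr{G}$ has an odd cycle and is not itself a cycle of length at least five.

\noindent In that case the system \eqref{sys} with $m=1$ is controllable for almost all $(H_0,H_1)\in\Sf(\alpha)\times\Sf(\beta)$.
\end{theorem}

The main step is the next statement, which also covers uncontrollable patterns. Under condition $(i)$, a single input generates as much as one input for each string would.

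\begin{proposition}\label{prop1}
Let $(\alpha,\beta)$ be an $XYZ$ pattern that satisfies condition $(i)$ of Theorem~\ref{thm1}. For almost all $(H_0,H_1)\in\Sf(\alpha)\times\Sf(\beta)$, the Lie algebra $\{H_0,H_1\}_\LA$ equals the Lie algebra generated by all Pauli strings that occur in the base elements.
\end{proposition}

\noindent{\bf Example 2.} In \eqref{fixed}, let $B=X_1$ and
\[
W=\sum_{\{i,j\}}J_{ij}(X_iX_j+Y_iY_j+Z_iZ_j),
\]
where the sum runs over the edges of a connected graph on $\V$ and the $J_{ij}$ are any nonzero real numbers. All three conditions hold, so the system is controllable for almost all frequencies. This includes the star and the complete graph with equal couplings. For $n\ge3$, an infecting set in the sense of \cite{burgarth} has at least $n-2$ nodes in these graphs. \hfill$\square$

\medskip
\noindent{\bf Example 3.} Remove the terms $Z_iZ_j$ from Example 2. Then $B=X_1$ gives structural controllability exactly when the coupling graph is not bipartite. The drive $B=X_i+X_j$ on two adjacent qubits always gives structural controllability, since it creates a triangle through node $0$. On a chain with $n\ge3$, the drive $B=X_1+X_n$ on the two ends never does. \hfill$\square$

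\medskip
The conditions of Theorem~\ref{thm1} remain sufficient if strings $X_i$ and $X_iZ_j$ also occur in $\alpha$, provided that they are ignored when the graph is drawn; see the end of Appendix C. Example 5 below shows that a static term $X_i$ cannot be counted as a drive.

\subsection{Structural Controllability with Free Local Fields}
We now allow any dimensions $d_i$ and any interactions. In return, all local fields in the drift are free.

\begin{definition}
The drift hypergraph $\mathcal{H}^\alpha_{\rm drift}$ on $\V$ has the edge $e$ if $M_e\ne0$ for some $M\in\alpha$. The controlled hypergraph $\mathcal{H}^\beta_{\rm contr}$ is defined from $\beta$ in the same way.
\end{definition}

\begin{theorem}\label{thm2}
Suppose that $\Sf(\alpha)$ contains all local fields and that $\Sf(\beta)\ne\{0\}$. Let $\mathcal{H}=\mathcal{H}^\alpha_{\rm drift}\cup\mathcal{H}^\beta_{\rm contr}$. Then $(\alpha,\beta)$ is structurally controllable on $\mathrm{SU}(N)$ if and only if the following conditions hold:

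$(i)$ $\mathcal{H}$ is connected;

$(ii)$ $\mathcal{H}$ has an even edge, or $d_i\ge3$ for some $i$.

\noindent In that case the system \eqref{sys} with $m=1$ is controllable for almost all $(H_0,H_1)\in\Sf(\alpha)\times\Sf(\beta)$.
\end{theorem}

\noindent{\bf Example 4.} (i) Let $W$ be any two-body interaction whose graph is connected, and let $B\ne0$ be any Hamiltonian. For almost all local fields $A$, the system with Hamiltonian $A+W+u(t)B$ is controllable.

(ii) On $n\ge3$ qubits, take $W=\sum_{i=1}^{n-2}Z_iZ_{i+1}Z_{i+2}$ instead. With $B=X_1$ there is no even edge, and no local field makes the system controllable. With $B=Z_1Z_2$, almost all local fields do. \hfill$\square$

\subsection{Generic Lie Algebras of Pauli Patterns}
The last result makes no assumption about local fields or locality. Each input may have its own pattern. Recall that a Lie algebra $\fl$ generated by Hamiltonians is the direct sum of its center and the semisimple algebra $[\fl,\fl]$.

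\begin{theorem}\label{thm3}
Let $\alpha_0,\dots,\alpha_m$ be any sets of Pauli strings on $n$ qubits. There is a Lie algebra $\mathfrak{p}$ spanned by Pauli strings with the following property. For almost all $(H_0,\dots,H_m)\in\Sf(\alpha_0)\times\dots\times\Sf(\alpha_m)$, the algebra $\fl=\{H_0,\dots,H_m\}_\LA$ satisfies
\[
[\fl,\fl]=U\mathfrak{p}U^{-1}
\]
for some unitary matrix $U$, which may depend on $H_0,\dots,H_m$.
\end{theorem}

By \cite{aguilar}, the compact real form of $\mathfrak{p}$ is a direct sum of free-fermion algebras $\so(k)$ and of algebras $\su(2^k)$, $\so(2^k)$ and $\mathfrak{sp}(2^k)$. The same list therefore holds for the semisimple part generated by generic sums of Pauli strings. The algebra $\mathfrak{p}$ can be smaller than the semisimple part generated by the individual strings.

\medskip
\noindent{\bf Example 5.} Let $\alpha_0=\{Z_1,Z_2,X_2,Y_1Y_2\}$ and $\alpha_1=\{X_1\}$. The five strings generate $\fsl(4)$, as Theorem~\ref{thm1} shows when $X_2$ is moved to the control pattern. However, a rotation of qubit $2$ about the $Y$ axis removes $X_2$ from any given drift, and it fixes $Z_1$, $Y_1Y_2$ and $X_1$. So the generic system Lie algebra is conjugate to $\{Z_1,Z_2,Y_1Y_2,X_1\}_\LA$, which has dimension $10$. \hfill$\square$

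\section{Conclusions}\label{sec:conc}
We have characterized structural controllability by graph conditions for $XYZ$ patterns with free frequencies, and for arbitrary interactions with free local fields. In both classes one input is enough. For Pauli patterns with independent coefficients we have shown that the semisimple part of the generic system Lie algebra is conjugate to a Pauli Lie algebra. Outside the two classes we have no efficient way to compute that algebra. Our results concern attainability only, and bounds on the control time remain to be found.

\section*{Appendix}

\subsection*{A. The System Lie Algebra in the Eigenbasis of the Drift}
We first prove two lemmas that are used for both Theorem~\ref{thm1} and Theorem~\ref{thm2}.

Let $\ket{s}$, for $s=(s_1,\dots,s_n)\in\Omega$, be the product basis of $\mathbb{C}^N$. For a qubit, $s_i=\pm1$ is the eigenvalue of $Z_i$. We identify diagonal matrices with functions on $\Omega$, and we write $1_s=\kb{s}{s}$. The diagonal part of $M$ is $\diag M$. Let $\ft$ be the real space of diagonal local fields. Its elements are the functions $h(s)=\sum_ih_i(s_i)$ in which each $h_i$ has sum zero.

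A \emph{transition} $\delta$ on a nonempty set $x\subseteq\V$ is an ordered pair $(a,b)$ of configurations of $x$ with $a_i\ne b_i$ for all $i\in x$. The \emph{pairs} of $\delta$ are the $(s,t)\in\Omega^2$ with $s|_x=a$, $t|_x=b$, and $s=t$ outside $x$. These pairs are disjoint. Let $\tau_\delta$ be the permutation of $\Omega$ that exchanges the two members of each pair and fixes all other states. A matrix $M$ \emph{activates} $\delta$ if $M_{st}\ne0$ for every pair $(s,t)$ of $\delta$.

Every ordered pair of distinct states belongs to exactly one transition. All pairs of $\delta$ give the same nonzero linear form on $\ft$, namely
\[
\delta(h)=h(s)-h(t)=\sum_{i\in x}\big(h_i(a_i)-h_i(b_i)\big).
\]
Comparing two such forms node by node gives the following fact.
\begin{itemize}
\item[(T)] Two transitions have proportional forms only if they are equal or are reverses of each other.
\end{itemize}

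Fix Hamiltonians $W$ and $B$. For $p=(h,\eps)\in\ft\times\mathbb{R}$, put
\[
H(p)=h+\eps W,\qquad \fl(p)=\{H(p),B\}_\LA.
\]
Let $r$ be the largest dimension of $\fl(p)$. Choose $r$ iterated brackets of $H(p)$ and $B$ that are linearly independent at some point, and let $w(p)\in\bigwedge^r\fsl(N)$ be their exterior product. It is a polynomial in $p$. A real point $p$ is \emph{regular} if $w(p)\ne0$. At such a point, $M\in\fl(p)$ if and only if $M\wedge w(p)=0$.

Now let $h$ and $\eps$ be complex. Put $\gap(h)=\min_\delta|\delta(h)|$ and
\[
\mathcal{N}=\big\{(h,\eps):\ 10\,|\eps|\,\|W\|<\gap(h)\big\}.
\]
This open set is connected, because it retracts onto the complement of finitely many complex hyperplanes in $\{\eps=0\}$. Hence a holomorphic function on $\mathcal{N}$ that vanishes on a nonempty open set of real points vanishes identically. We call this the \emph{identity principle}.

For $p\in\mathcal{N}$, let $\Pi_s(p)$ be the spectral projection of $H(p)$ for the disc of radius $\gap(h)/2$ about $h(s)$. The Neumann series for the resolvent gives $\|\Pi_s-1_s\|<1/4$. So $\Pi_s$ has rank one and is holomorphic on $\mathcal{N}$. Let $F(p)$ be the matrix whose columns are the eigenvectors $\Pi_s\ket{s}/\sqrt{(\Pi_s)_{ss}}$, with the principal square root. It is holomorphic and invertible. At real points it is unitary with positive diagonal entries, and it is real there if $W$ is real. Put
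\[
\tH=F^{-1}HF,\qquad \tB=F^{-1}BF,\qquad \tl(p)=F(p)^{-1}\fl(p)F(p).
\]
The matrix $\tH$ is diagonal with distinct entries. First-order perturbation theory gives, for fixed $h$,
\begin{equation}\label{pert}
\tH=h+\eps\diag W+O(\eps^2),\qquad \tB=B+O(\eps),\qquad
F_{ts}=\frac{\eps W_{ts}}{h(s)-h(t)}+O(\eps^2)\quad(t\ne s).
\end{equation}

\begin{definition}
$(i)$ The Lie algebra $\fL$ is the intersection of the algebras $\tl(p)$ over all regular points $p\in\mathcal{N}$. The space of diagonal matrices in $\fL$ is denoted by $\fh$.

$(ii)$ The state graph $\mathrm{S}$ has the node set $\Omega$. Distinct states $s$ and $t$ are adjacent if $\tB_{st}$ does not vanish identically on $\mathcal{N}$.
\end{definition}

The graph $\mathrm{S}$ is undirected because $\tB$ is Hermitian at real points. By \eqref{pert}, distinct states $s,t$ with $B_{st}\ne0$ are adjacent. By the identity principle, a constant matrix $M\in\fsl(N)$ lies in $\fL$ if and only if
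\begin{equation}\label{member}
F(p)MF(p)^{-1}\wedge w(p)=0
\end{equation}
on some nonempty open set of real points of $\mathcal{N}$. In that case \eqref{member} holds on all of $\mathcal{N}$.

\begin{lemma}\label{lem:rigid}
Suppose that $\mathrm{S}$ is connected. There is a nonempty open set $\mathcal{U}\subset\mathcal{N}$ of regular real points such that the following statements hold for $p\in\mathcal{U}$.

$(i)$ The algebra $\tl(p)$ is semisimple with Cartan subalgebra $\fh$, and $\tB_{st}(p)\ne0$ for every edge $\{s,t\}$ of $\mathrm{S}$. Moreover, $\fh$ contains $\ft$, $\diag W$ and $\diag B$.

$(ii)$ If $W$ and $B$ are real matrices, then $\tl(p)=\fL$ and $B\in\fL$.
\end{lemma}

\begin{proof}
Let $\mathcal{U}$ be a real ball in $\mathcal{N}$ on which $w$ and the entries $\tB_{st}$, for all edges of $\mathrm{S}$, have no zeros. It exists by the identity principle. A subspace of $\mathbb{C}^N$ that is invariant under $\tH$ is spanned by basis vectors. Since $\mathrm{S}$ is connected, $\tl(p)$ therefore acts irreducibly for $p\in\mathcal{U}$. An irreducible subalgebra of $\fsl(N)$ is semisimple \cite[\S19.1]{humphreys}.

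The algebra $\tl(p)$ is closed under adjoints. Its orthogonal complement in $\fsl(N)$, for the Hilbert--Schmidt product, is thus invariant under $\operatorname{ad}\tl(p)$. Let $\pi(p)$ be the orthogonal projection onto $\tl(p)$, and write $M^\perp=M-\pi M$. The projection is smooth on $\mathcal{U}$ and commutes with $\operatorname{ad}\tl(p)$.

\smallskip
\noindent{\it Step 1.} We compute how $\tl(p)$ moves. Let a dot denote the derivative in a fixed direction at a fixed point of $\mathcal{U}$. If $M(p)\in\tl(p)$ is smooth, then differentiating $M=\pi M$ gives $(\dot M)^\perp=\dot\pi M$. So $c(M):=(\dot M)^\perp$ depends only on the value of $M$ at the point. Differentiating a bracket gives
\[
c([M,M'])=[c(M),M']+[M,c(M')].
\]
Whitehead's first lemma says that every $1$-cocycle of a complex semisimple Lie algebra with values in a finite-dimensional module is a coboundary \cite[Ch.~III]{jacobson}. Hence there is $K\in\fsl(N)$ with $c(M)=[K,M]$ for all $M\in\tl(p)$. By Schur's lemma, $K$ is unique.

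Both $\tH$ and its derivative are diagonal, so they commute. Applying $(\cdot)^\perp$ to their bracket gives $[\tH,[K,\tH]]=0$. The diagonal entries of $\tH$ are distinct, so $K$ is diagonal.

\smallskip
\noindent{\it Step 2.} We prove $(i)$. Let $\fh(p)$ be the space of diagonal matrices in $\tl(p)$. It is the centralizer of $\tH$ in $\tl(p)$, and hence a Cartan subalgebra. At each point, the map $\diag$ is a polynomial in $\operatorname{ad}\tH$. It therefore commutes with $\pi(p)$, and $\fh(p)$ is the range of the smooth projection $\diag\circ\,\pi(p)$.

If $M(p)\in\fh(p)$ is smooth, then $\dot M$ is diagonal and $(\dot M)^\perp=[K,M]=0$. So $\dot M\in\fh(p)$. A smooth family of subspaces over a ball is constant if it contains the derivatives of all its sections. Thus $\fh(p)$ is constant on $\mathcal{U}$, and it equals $\fh$ by \eqref{member}.

The matrices $\tH(p)$ and $\diag\tB(p)$ lie in $\fh$ for $p\in\mathcal{U}$. By the identity principle they do so for all $p\in\mathcal{N}$. Now \eqref{pert} shows that $\fh$ contains $\ft$, $\diag W$ and $\diag B$.

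\smallskip
\noindent{\it Step 3.} We prove $(ii)$. Here $\tH$ and $\tB$ are symmetric on $\mathcal{U}$. So $\tl(p)$ and its complement are closed under transposition, and $c(M^{\top})=c(M)^{\top}$. This says that $[K,M^{\top}]=[-K^{\top},M^{\top}]$ for all $M\in\tl(p)$. By uniqueness, $K=-K^{\top}$. Since $K$ is diagonal, $K=0$.

Hence $\tl(p)$ is constant on $\mathcal{U}$, and it equals $\fL$ by \eqref{member}. By the identity principle, $\tB(p)\in\fL$ on all of $\mathcal{N}$. Setting $\eps=0$ gives $B\in\fL$.
\end{proof}

The next lemma does not assume that $\mathrm{S}$ is connected.

\begin{lemma}\label{lem:cross}
Suppose that $W$ activates the transition $\delta$.

$(i)$ The permutation $\tau_\delta$ is an automorphism of $\mathrm{S}$, and $f\circ\tau_\delta\in\fh$ for all $f\in\fh$.

$(ii)$ If $W$ is real, then $g\fL g^{-1}=\fL$, where
\[
g\ket{s}=\operatorname{sgn}(W_{st})\ket{t},\qquad g\ket{t}=-\operatorname{sgn}(W_{st})\ket{s}
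\]
for the pairs $(s,t)$ of $\delta$, and $g$ fixes the other basis vectors.
\end{lemma}

\begin{proof}
By (T), there is $h^0\in\ft$ at which only the forms of $\delta$ and its reverse vanish. The multiple eigenvalues of $h^0$ are then double, and they correspond to the pairs of $\delta$. For small $\eta>0$, consider the convex set of real points
\[
\mathcal{D}=\{(h,\eps):\ \|h-h^0\|<\eta,\ 0<\eps<\eta\}.
\]
On $\mathcal{D}$, the eigenvalues of $H(p)$ lie within $O(\eta)$ of those of $h^0$, counted with multiplicity.

\smallskip
\noindent{\it Step 1.} We show that $H(p)$ has simple spectrum on $\mathcal{D}$. Let $(s,t)$ be a pair of $\delta$, and let $v$ be a unit eigenvector whose eigenvalue $\lambda$ is near $h^0(s)=h^0(t)$. For every state $q$,
\[
(\lambda-h(q))\,v_q=\eps\,(Wv)_q.
\]
Thus $v_q=O(\eps)$ for $q\notin\{s,t\}$, uniformly on $\mathcal{D}$. If $v_s=0$, then $|v_t|=1-O(\eps^2)$, and the equation for $q=s$ gives $0=W_{st}v_t+O(\eps)$. This is impossible for small $\eta$. So $v_s\ne0$, and likewise $v_t\ne0$. A two-dimensional eigenspace would contain a unit vector with $v_s=0$, so $\lambda$ is simple. If a state $q$ belongs to no pair, the eigenvalue near $h^0(q)$ is simple, and its eigenvector has $v_q\ne0$.

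\smallskip
\noindent{\it Step 2.} We continue the eigenbasis across $\mathcal{D}$. Define a unitary matrix $\widehat F(p)$ on $\mathcal{D}$ as follows. For a pair $(s,t)$ of $\delta$, column $s$ is the eigenvector of the larger of the two eigenvalues near $h^0(s)$, and column $t$ is that of the smaller one. For any other state $q$, column $q$ is the eigenvector of the eigenvalue near $h^0(q)$. Choose the phases so that the diagonal entries are positive. By Step 1, $\widehat F$ is well defined and real-analytic on $\mathcal{D}$.

The sets $\mathcal{D}_\pm=\{p\in\mathcal{D}\cap\mathcal{N}:\pm\delta(h)>0\}$ are open and nonempty. At real points of $\mathcal{N}$, the entries of $\tH$ are ordered in the same way as those of $h$. Therefore
\[
\widehat F=F\ \text{ on }\mathcal{D}_+,\qquad \widehat F=F\,g(p)\ \text{ on }\mathcal{D}_-,
\]
where $g(p)$ is the permutation matrix of $\tau_\delta$ multiplied by a diagonal unitary matrix.

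Suppose that $W$ is real. By Step 1, the entries $\widehat F_{ts}$ and $\widehat F_{st}$ of a pair have constant signs on $\mathcal{D}$. By \eqref{pert} on $\mathcal{D}_+$, these signs are $\operatorname{sgn}(W_{st})$ and $-\operatorname{sgn}(W_{st})$. Since $F$ has a positive diagonal, $g(p)$ is the matrix $g$ in $(ii)$.

\smallskip
\noindent{\it Step 3.} Let $M\in\fL$. The real-analytic function $\widehat FM\widehat F^{-1}\wedge w$ vanishes on $\mathcal{D}_+$, and hence on $\mathcal{D}$. So
\[
F\big(g(p)Mg(p)^{-1}\big)F^{-1}\wedge w=0\qquad\text{on }\mathcal{D}_-.
\]
If $M$ is diagonal or $W$ is real, the matrix $g(p)Mg(p)^{-1}$ is constant, and it lies in $\fL$ by \eqref{member}. This proves the claims about $\fh$ and $\fL$.

In the same way, if $\tB_{qq'}$ vanishes identically, then $(\widehat F^{-1}B\widehat F)_{qq'}$ vanishes on $\mathcal{D}$. So the entry of $\tB$ at $(\tau_\delta q,\tau_\delta q')$ vanishes on $\mathcal{D}_-$, and hence identically. Thus the involution $\tau_\delta$ is an automorphism of $\mathrm{S}$.
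\end{proof}

\subsection*{B. Proof of Proposition \ref{prop1}}
Choose $W\in\Sf(\alpha)$ so that every string occurring in an element of $\alpha$ occurs in $W$. Choose $B\in\Sf(\beta)$ in the same way. Both are real matrices, and $H(p)\in\Sf(\alpha)$ for all real $p$.

Let $\{i,j\}\subseteq\V$ be a Red edge. Then $W$ or $B$ has a nonzero term $aX_iX_j+bY_iY_j$. On the pairs of the transition $(+,-)\to(-,+)$ of these two qubits, all entries of that matrix equal $a+b$. On the pairs of $(+,+)\to(-,-)$ they equal $a-b$. Choose one of these transitions with nonzero entries and call it $\delta_{ij}$. Summing over its pairs, put
\begin{equation}\label{gate}
R_{ij}=\sum_{(s,t)}\big(\kb{t}{s}-\kb{s}{t}\big)=\pm\frac{\ii}{2}\,(X_iY_j\pm Y_iX_j),\qquad g_{ij}=\exp\Big(\frac{\pi}{2}R_{ij}\Big).
\end{equation}
The signs depend on the choice of $\delta_{ij}$ and play no role.

\smallskip
\noindent{\it Step 1.} We show that $\mathrm{S}$ is connected. Write $s^i$ for the state $s$ with $s_i$ reversed. Call a qubit $i$ \emph{flippable} if $s$ and $s^i$ lie in the same component of $\mathrm{S}$ for every $s$. Driven qubits are flippable.

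Let $i$ be flippable and let $\{i,j\}\subseteq\V$ be Red. The permutation $\tau=\tau_{\delta_{ij}}$ sends $(s_i,s_j)$ to $(s_j,s_i)$ for the first choice of transition, and to $(-s_j,-s_i)$ for the second. In both cases $\tau(s^i)=\tau(s)^j$. Moreover, $\tau$ permutes the components of $\mathrm{S}$. If $W$ activates $\delta_{ij}$, this follows from Lemma~\ref{lem:cross}. If $B$ does, then $\tau$ sends every state to itself or to a neighbor. Hence $j$ is flippable. By condition $(i)$, all qubits are flippable, and $\mathrm{S}$ is connected.

\smallskip
\noindent{\it Step 2.} We show that conjugation by each $g_{ij}$ preserves $\fL$. If $W$ activates $\delta_{ij}$, this is Lemma~\ref{lem:cross}, where $g=g_{ij}^{\pm1}$.

By Lemma~\ref{lem:rigid}, $\fL$ contains $\ft$ and $B$. It therefore contains the components of $B$ in the joint eigenspaces of $\operatorname{ad}\ft$. By (T), these components are $\diag B$ and the sums $\sum B_{st}\kb{s}{t}$ over the pairs of a single transition. So if $B$ activates $\delta_{ij}$, then $R_{ij}\in\fL$, and $g_{ij}$ again preserves $\fL$. For the same reason, $X_i,Y_i\in\fL$ for every driven qubit $i$.

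\smallskip
\noindent{\it Step 3.} Put $X_0=Y_0=I$. We show that for every Red edge $\{i,j\}$,
\begin{equation}\label{red}
X_iX_j,\quad X_iY_j,\quad Y_iX_j,\quad Y_iY_j\ \in\ \fL.
\end{equation}
We use induction on the distance of the edge from node $0$ in the Red graph. Step 2 covers the edges at node $0$. For any other edge, let $i$ be an endpoint that is closest to $0$, and let $k$ precede $i$ on a shortest Red path from $0$. Then $k\ne j$, and $Q=X_kX_i$ lies in $\fL$ by induction.

The strings $X_iY_j$ and $P=Y_iX_j$ commute with each other. The string $Q$ commutes with the first and anticommutes with $P$. By \eqref{gate},
\[
g_{ij}Qg_{ij}^{-1}=\pm\ii PQ.
\]
So $\fL$ contains $PQ$, and also $[PQ,Q]=2P$. Brackets with $Z_i$ and $Z_j$ give the other three strings in \eqref{red}.

\smallskip
\noindent{\it Step 4.} If a string $P$ lies in $\fL$, then conjugation by $\exp(\ii\pi P/2)=\ii P$ preserves $\fL$. By condition $(i)$, every Pauli string is, up to a phase, a product of strings $Z_i$ and strings from \eqref{red}. By (P), $\fL$ is spanned by Pauli strings. Since $\fL$ contains $\diag W$ and $\diag B$, we obtain
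\begin{equation}\label{green}
Z_iZ_j\in\fL\quad\text{for every Green edge }\{i,j\}.
\end{equation}

Let $\mathfrak{m}$ be the Lie algebra generated by the strings that occur in the base elements. We have shown that $\mathfrak{m}\subseteq\fL$. For $p\in\mathcal{U}$ we have $\fl(p)\subseteq\mathfrak{m}$ and $\dim\fl(p)=\dim\fL$. Hence $\fl(p)=\mathfrak{m}$. So one pair in $\Sf(\alpha)\times\Sf(\beta)$ generates $\mathfrak{m}$, and then almost all pairs do. \hfill$\square$

\subsection*{C. Proof of Theorem \ref{thm1}}
What remains is a computation with individual Pauli strings. Computations of this kind, including the role of bipartite graphs, appear in \cite{kokcu,aguilar}. We give a direct argument.

\subsubsection*{C.1 Proof of Sufficiency}
We keep the notation of Appendix B. It is enough to show that $\fL=\fsl(2^n)$. Products of strings are taken up to phases. We use two rules for strings in $\fL$.
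\begin{itemize}
\item[(R1)] If $P$ and $Q$ anticommute, then $PQ\in\fL$.
\item[(R2)] If $P_1,P_2,P_3$ commute with each other and anticommute with $Q$, then $P_1P_2P_3\in\fL$.
\end{itemize}
The second rule follows from the first by forming $QP_1$, $QP_1P_2$ and $QP_1P_2P_3$, and then multiplying by $Q$.

For $z\subseteq\V$ put $Z^z=\prod_{i\in z}Z_i$, and let $\mathcal{Z}=\{z:Z^z\in\fL\}$. A \emph{cluster} is a component of the Red graph after node $0$ is deleted. By condition $(i)$, each cluster contains a driven qubit. Conjugation by $g_{ij}$ exchanges $Z_i$ and $Z_j$ up to sign. Hence $\mathcal{Z}$ is invariant under all permutations of the qubits within a cluster.

\smallskip
\noindent{\it Step 1.} We show that $Z_iZ_j\in\fL$ for any two distinct qubits of the same cluster $\mathrm{C}$. By the permutation invariance, it suffices to find one such pair.

Suppose first that $\mathscr{G}$ has a Green edge. If one lies inside $\mathrm{C}$, we use \eqref{green}. Otherwise there are several clusters, and by condition $(ii)$ a Green edge joins $\mathrm{C}$ to another cluster $\mathrm{C}'$. Choose driven qubits $i\in\mathrm{C}$ and $k\in\mathrm{C}'$, and a qubit $j\in\mathrm{C}\setminus\{i\}$. Then $Z_iZ_k$ and $Z_jZ_k$ lie in $\fL$. Rule (R2) with $Q=X_k$ gives $(Z_iZ_k)(Z_jZ_k)Z_k=Z_iZ_jZ_k$. Rule (R2) with $Q=X_i$ then gives $(Z_iZ_jZ_k)(Z_iZ_k)Z_i=Z_iZ_j$.

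Suppose now that there is no Green edge. By condition $(ii)$, $\V$ is a single cluster, so membership in $\mathcal{Z}$ depends only on size. Let $v_1,\dots,v_\ell$ be an odd cycle, with $v_1=0$ if it passes through node $0$. In the list
\[
X_{v_1}Y_{v_2},\quad X_{v_2}Y_{v_3},\quad\dots,\quad X_{v_{\ell-1}}Y_{v_\ell},\quad X_{v_\ell}X_{v_1},
\]
each string after the first anticommutes with the product of the earlier ones. The full product is $Z_{v_2}\cdots Z_{v_\ell}$. So $\mathcal{Z}$ contains the sets of the even size $\ell-1$. If $\ell=3$, we are done.

Let $\ell\ge5$. Then some qubit has at least three neighbors in $\mathscr{G}$. Indeed, otherwise the connected graph on $\V$, which contains a driven qubit, would be a path that is driven only at its ends. Then $\mathscr{G}$ would be the cycle itself, contrary to condition $(iii)$. So let a qubit $c$ have distinct neighbors $a,b,k$, with $a,b\ne0$. Apply (R2) with $Q=Z_c$ to $X_cX_a$, $X_cX_b$ and $X_cX_k$. This gives $X_aX_bX_cX_k\in\fL$. With this string as $Q$, rule (R2) gives $Z_aZ_bZ_c\in\fL$. So $\mathcal{Z}$ contains all sets of size three.

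Finally, let $d$ be a driven qubit, and let $z\in\mathcal{Z}$ contain three distinct qubits $d,i,j$. Apply (R2) with $Q=X_d$ to $Z^z$, $Z_dZ_iZ_j$ and $Z_d$. This gives $z\setminus\{i,j\}\in\mathcal{Z}$. Starting from the size $\ell-1$, we reach the size two.

\smallskip
\noindent{\it Step 2.} Suppose that $X_i,Y_i\in\fL$ and that $\{i,j\}\subseteq\V$ is Red. Rule (R1) gives first $Y_i\cdot X_iY_j=Z_iY_j$, and then $Z_iY_j\cdot Z_iZ_j=X_j$. A bracket with $Z_j$ gives $Y_j$. By condition $(i)$, $\fL$ therefore contains all local fields. It also contains $Z_iZ_j$ for all edges of a connected graph on $\V$, by condition $(ii)$. The local fields and a two-body interaction with a connected graph generate $\fsl(2^n)$ \cite{dodd}; this also follows from Theorem~\ref{thm2}, whose proof does not use Theorem~\ref{thm1}. Hence $\fL=\fsl(2^n)$.

\subsubsection*{C.2 Proof of Necessity}
In each case we find a proper subalgebra that contains all strings occurring in the base elements.

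If $(i)$ fails, let $z$ be a Red component that does not contain node $0$. All the strings commute with $Z^z$.

If $(ii)$ fails, $\V$ splits into two nonempty parts, and each string acts on only one of them.

If $(iii)$ fails, there is no Green edge, and $\mathscr{G}$ is bipartite or is a cycle of length at least five. In the bipartite case, let $T$ be the string with $X$ on the qubits on the side of node $0$, and with $Y$ on the other qubits. Each occurring string $P$ is symmetric and anticommutes with $T$, so
\begin{equation}\label{form}
P^{\top}T+TP=0.
\end{equation}
The solutions of \eqref{form} form a Lie algebra of dimension $N(N\pm1)/2$, which is less than $N^2-1$.

If $\mathscr{G}$ is the cycle $0,1,\dots,n$ with $n\ge4$, consider the Jordan--Wigner strings
\[
\gamma_{2i-1}=Z_1\cdots Z_{i-1}X_i,\qquad \gamma_{2i}=Z_1\cdots Z_{i-1}Y_i\quad(i\in\V),\qquad \gamma_{2n+1}=Z_1\cdots Z_n.
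\]
They anticommute pairwise. So the $\gamma_a$ and the products $\gamma_a\gamma_b$ with $a<b$ span a Lie algebra of dimension $(n+1)(2n+1)<4^n-1$. It contains $X_1$, $X_n$, and all $Z_i$, $X_iX_{i+1}$ and $Y_iY_{i+1}$. \hfill$\square$

\medskip
The proof that $\fL=\fsl(2^n)$ used only that $W$ is real, its diagonal, and its entries on the transitions $\delta_{ij}$. Additional terms $X_i$ and $X_iZ_j$ in $W$ change none of these. This proves the remark after Example 3.

\subsection*{D. Proof of Theorem \ref{thm2}}
If $(i)$ fails, all base elements lie in the proper subalgebra of sums of operators that act on one of two complementary sets of nodes. If $(ii)$ fails, all nodes are qubits, and every occurring string acts on an odd number of them. Such strings satisfy \eqref{form} with $T=Y_1\cdots Y_n$, as observed in \cite{bdnb}. This proves necessity.

For sufficiency, choose $W\in\Sf(\alpha)$ with $W_e\ne0$ for every drift edge $e$. Choose $B\in\Sf(\beta)$ with $B_e\ne0$ for every controlled edge $e$. Every singleton is a drift edge, and there is at least one controlled edge.

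\smallskip
\noindent{\it Step 1.} We choose the local bases. Under conjugation by the connected group $\mathbf{K}=\prod_i\mathrm{SU}(d_i)$, the spaces $\mathfrak{s}_e$ are irreducible and pairwise nonisomorphic. So the span of the orbit of $W$ contains $\mathfrak{s}_e$ for every drift edge $e$. If $s$ and $t$ agree outside $e$, some element of $\mathfrak{s}_e$ has a nonzero $(s,t)$ entry. Hence the real-analytic function $k\mapsto(kWk^{-1})_{st}$ is not identically zero on $\mathbf{K}$. The same holds for $k\mapsto\diag(kW_ek^{-1})$, and for the corresponding functions of $B$.

Conjugate both patterns by an element $k$ at which none of these finitely many functions vanishes. This preserves the hypotheses and the hypergraphs. Afterwards, $W$ activates every transition on a subset of a drift edge, and $B$ activates every transition on a subset of a controlled edge. Also $\diag W_e\ne0$ for drift edges, and $\diag B_e\ne0$ for controlled edges. We apply Appendix A to these $W$ and $B$. Note that $H(p)\in\Sf(\alpha)$ for all real $p$.

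\smallskip
\noindent{\it Step 2.} We show that $\mathrm{S}$ is connected. Call a node $i$ \emph{flippable} if any two states that differ only at $i$ lie in the same component of $\mathrm{S}$. All nodes of controlled edges are flippable.

Let $i$ be flippable, and let $j\ne i$ lie in a drift edge with $i$. Let $s$ and $t$ differ only at $j$, with the values $(a,b)$ and $(a,b')$ at $(i,j)$. Let $q$ be the state obtained from $s$ by changing $a$ to some $a'\ne a$. Then $q$ and $s$ lie in the same component. The permutation of the transition $(a',b)\to(a,b')$ fixes $s$ and sends $q$ to $t$. By Lemma~\ref{lem:cross}, it is an automorphism of $\mathrm{S}$. So $j$ is flippable. Since $\mathcal{H}$ is connected, all nodes are flippable, and $\mathrm{S}$ is connected.

Fix $p\in\mathcal{U}$ as in Lemma~\ref{lem:rigid}. It suffices to prove that $\fh$ contains all traceless diagonal matrices. Indeed, the decomposition of $\tB(p)$ under $\operatorname{ad}\fh$ then puts $\kb{s}{t}$ and $\kb{t}{s}$ in $\tl(p)$ for every edge of $\mathrm{S}$, and these matrices generate $\fsl(N)$.

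\smallskip
\noindent{\it Step 3.} We show that $\fh$ is invariant under $\tau_\delta$ for every transition $\delta$ on a subset of an edge of $\mathcal{H}$. For drift edges this is Lemma~\ref{lem:cross}. So let $B$ activate $\delta$.

The weights of $\tl(p)$ on $\mathbb{C}^N$ are the distinct linear forms $\omega_q(f)=f(q)$ on $\fh$. Let $(s,t)$ be a pair of $\delta$. Since $\tB_{st}(p)\ne0$, the form $\rho=\omega_s-\omega_t$ is a root. Suppose that $\omega_q-\omega_{q'}=k\rho$ for an integer $k\ge1$. Restricting to $\ft$ and using (T), we find that $k=1$ and that $(q,q')$ is a pair of $\delta$. So every $\rho$-string of weights has length one or two. By the representation theory of $\fsl(2)$, the coroot of $\rho$ is
\begin{equation}\label{coroot}
\rho^\vee=\sum_{(q,q'):\ \omega_q-\omega_{q'}=\rho}(1_q-1_{q'})\ \in\ \fh.
\end{equation}
The roots that arise in this way partition the pairs of $\delta$. Summing over these roots, we obtain, for $f\in\fh$,
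\[
f\circ\tau_\delta=f-\sum_\rho\rho(f)\,\rho^\vee\ \in\ \fh.
\]

\smallskip
\noindent{\it Step 4.} Let $\mathfrak{d}_z$ be the space of diagonal matrices in $\mathfrak{s}_z$. The transitions on single nodes generate the product of the symmetric groups of the nodes. Under this group the spaces $\mathfrak{d}_z$ are irreducible and pairwise nonisomorphic. Hence
\[
\fh=\bigoplus_{z\in\mathcal{Z}}\mathfrak{d}_z
\]
for some family $\mathcal{Z}$ of nonempty subsets of $\V$. By Lemma~\ref{lem:rigid} and Step 1, $\mathcal{Z}$ contains all edges of $\mathcal{H}$, including the singletons. We must show that it contains all nonempty sets.

Let $i\ne j$ lie in a common edge. If $d_i=d_j=2$, one of the permutations $\tau_\delta$ on $\{i,j\}$ exchanges $s_i$ and $s_j$. Suppose instead that $d_i\ge3$. Consider the graph on the $d_id_j$ configurations of $\{i,j\}$ that joins configurations differing at both nodes. It is connected, since any $(a,b)$ and $(a',b)$ have a common neighbor, and any two values at $j$ are linked by an edge. So the transpositions $\tau_\delta$ generate the full symmetric group on these configurations. This group acts irreducibly on $\mathfrak{d}_{\{i\}}\oplus\mathfrak{d}_{\{j\}}\oplus\mathfrak{d}_{\{i,j\}}$. Thus, if $z\in\mathcal{Z}$ meets $\{i,j\}$, we may replace $z\cap\{i,j\}$ by any nonempty subset of $\{i,j\}$ and stay in $\mathcal{Z}$.

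In both cases $\mathcal{Z}$ is invariant under the exchange of $i$ and $j$. Since $\mathcal{H}$ is connected, membership in $\mathcal{Z}$ depends only on size. If some $d_i\ge3$, the replacement rule raises any size below $n$ by one, and the proof is complete.

\smallskip
\noindent{\it Step 5.} Suppose that all nodes are qubits. Then $\mathfrak{d}_z$ is spanned by the function $\chi_z(s)=\prod_{i\in z}s_i$. By condition $(ii)$, $\mathcal{H}$ has an edge of even size $k$. If $n=2$, we are done, so let $n\ge3$.

Let $c$ be a node of a controlled edge. Let $\Gamma$ be the group generated, under the symmetric difference $\triangle$, by the members of $\mathcal{Z}$ that contain $c$. Apply \eqref{coroot} to the pair $(s,s^c)$ with $s=(1,\dots,1)$. The pairs with the same root are the $(q,q^c)$ such that $\chi_z(q)=1$ for all $z\in\Gamma$. The indicator function of these states $q$ is $|\Gamma|^{-1}\sum_{z\in\Gamma}\chi_z$. Therefore
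\[
\rho^\vee=\frac{2}{|\Gamma|}\sum_{z\in\Gamma,\ c\in z}\chi_z.
\]
Since $\rho^\vee\in\fh$, we conclude that
\begin{equation}\label{triple}
z_1\triangle z_2\triangle z_3\in\mathcal{Z}\quad\text{whenever } z_1,z_2,z_3\in\mathcal{Z}\text{ all contain }c.
\end{equation}

We claim that $\mathcal{Z}$ contains the sets of size three. If $k<n$, apply \eqref{triple} to $\{c\}$ and two sets of size $k$ that contain $c$ and have $k-1$ nodes in common. If $k=n$, then by Step 3 the transposition $\tau$ of $s$ and $-s$ preserves $\fh$. So $\fh$ contains
\[
\chi_{\{1\}}-\chi_{\{1\}}\circ\tau=2(1_s-1_{-s})=2^{2-n}\sum_{|z|\text{ odd}}\chi_z,
\]
and the claim follows again.

Now apply \eqref{triple} to $z$, $\{c,i,j\}$ and $\{c\}$, where $c\in z\in\mathcal{Z}$. This gives $z\triangle\{i,j\}\in\mathcal{Z}$ for all distinct $i,j\ne c$. So sizes can be raised or lowered by two within the range from $1$ to $n$. Starting from the sizes $1$ and $k$, we obtain all sizes. Hence $\fl(p)=\fsl(N)$. \hfill$\square$

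\subsection*{E. Proof of Theorem \ref{thm3}}
We work in $\su(N)$ and complexify at the end. Let $a=(a_1,\dots,a_\nu)$ list the coefficients of all the strings in $H_0,\dots,H_m$. Let $\mathfrak{k}(a)$ be the derived algebra of the real Lie algebra generated by $\ii H_0,\dots,\ii H_m$. It is semisimple, and it is spanned by the iterated brackets of length at least two. Let $r$ be its largest dimension. If $r=0$, take $\mathfrak{p}=0$. Otherwise choose $r$ such brackets that are independent at some point, and expand their exterior product in monomials:
\[
w(a)=\sum_\mu a^\mu w_\mu,\qquad w_\mu\in\textstyle\bigwedge^r\su(N).
\]
If $w(a)\ne0$, then $[w(a)]$ is the point of the projective space $\mathbb{P}(\bigwedge^r\su(N))$ that represents $\mathfrak{k}(a)$.

\smallskip
\noindent{\it Step 1.} There are finitely many compact semisimple Lie algebras of dimension $r$. Each has finitely many unitary representations of dimension $N$, up to unitary equivalence. So the $r$-dimensional semisimple subalgebras of $\su(N)$ form finitely many unitary conjugacy classes. These classes are disjoint compact subsets of the projective space.

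Let $a(t)$, $t\in\mathbb{R}$, be a polynomial curve on which $w$ is not identically zero. After common factors are cancelled, $[w(a(t))]$ extends continuously to all $t$. Its values lie in the union of the classes, which is closed. By connectedness they lie in a single class. Taking straight lines, we see that all $\mathfrak{k}(a)$ with $w(a)\ne0$ belong to one class $\mathcal{O}$.

\smallskip
\noindent{\it Step 2.} Take the curve $a_j(t)=t^{D^j}$, where the integer $D$ exceeds the degree of $w$. Distinct monomials of $w$ become distinct powers of $t$. So the limit of $[w(a(t))]$ as $t\to0$ is $[w_\mu]$ for a single $\mu$. By Step 1, $[w_\mu]$ represents a subalgebra $\mathfrak{k}_0\in\mathcal{O}$.

\smallskip
\noindent{\it Step 3.} Conjugation by a Pauli string $Q$ acts on $H_0,\dots,H_m$ by changing the signs of some of the coefficients. Hence $\operatorname{Ad}_Qw(a)=w(\sigma_1a_1,\dots,\sigma_\nu a_\nu)$ for all $a$, with signs $\sigma_j$ that depend only on $Q$. Comparing coefficients gives $\operatorname{Ad}_Qw_\mu=\pm w_\mu$. Thus $\mathfrak{k}_0$ is invariant under conjugation by every Pauli string. By (P), its complexification $\mathfrak{p}$ is spanned by Pauli strings. Every $\mathfrak{k}(a)$ with $w(a)\ne0$ is unitarily conjugate to $\mathfrak{k}_0$, which proves the theorem. \hfill$\square$

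\end{document}
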